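# Matrix data clustering with trial-specific covariances: how many clusters can be learned?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mixture of matrix normal distributions gives each cluster one covariance, although in brain recordings the covariance changes from trial to trial. We ask how many cluster means can still be learned when every $r\times p$ observation has its own unknown covariance, assumed only to be a sum of Kronecker products with bounded eigenvalues. We find a sharp threshold, asymptotic to $\frac{4}{rp}\binom{r+p}{r}$. Below it, almost every configuration of means can be estimated at the rate $n^{-1/2}$, whatever the distribution of the covariances. Above it, the local minimax rate can be slower than every power of $n$. For vectorized data with unrestricted covariances, this collapse has already occurred at $rp+2$ clusters. Low rank also lowers the threshold: means of rank $q$ allow only $O\{(rp)^q\}$ clusters.

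## 1. Introduction

A multichannel recording of one experimental trial is a matrix, with one index for space and one for time. Such matrices can be clustered by a mixture of matrix normal distributions (Viroli, 2011). Gao, Shen and Ombao (2018) regularize this model by shrinking the cluster means toward sparse or low-rank matrices. The means are their objects of interest. The covariances are nuisance parameters, with one Kronecker product for each cluster.

Their motivating example consists of local field potentials from 247 trials of an odor memory experiment. In a study of the same experiment, Gao et al. (2020) found that the spectra drift across trials. They modeled the signal as white noise plus a linear mixture of independent sources with trial-dependent parameters. The covariance is then a *sum* of Kronecker products, and no two trials need share it. Can the cluster means be learned without modeling these covariances, and for how many clusters?

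There are three obstacles: (i) the number of nuisance parameters grows with the sample, as in Neyman and Scott (1948); (ii) each cluster may have its own distribution of covariances, which can imitate a shift of its mean; (iii) a negative answer must exclude every estimator, not only those based on moments.

Our starting point is that every minor of an observation is unbiased for the same minor of its mean, whatever the covariance. Minors alone identify about $\binom{r+p}{r}/(rp)$ clusters. The products of a minor with one entry depend on the covariances only through their cluster averages, and these products raise the count by a factor of four. We prove that no other statistic raises it further, to first order, as $\min(r,p)\to\infty$. This quantifies the benefit of keeping the matrix structure. It also shows that low-rank means, whose large minors vanish, forfeit most of that benefit.

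Earlier results concern different nuisance structures. Lyu and Xia (2022) study low-rank matrix mixtures with isotropic noise. Blomenhofer and Casarotti (2023) identify many Gaussian components, each with a single covariance. Bordes et al. (2006) and Hunter et al. (2007) allow unknown symmetric noise, but it is univariate and shared by two or three components. We know of no earlier threshold for trial-specific covariances.

Several of our tools are borrowed. The unbiasedness of minors reflects their being affine along rank-one lines (Ball, 1977; see also Shafiei, 2015). Our dimension counts adapt the stationarity argument of Ådlandsvik (1987), Nenashev (2017), and Blomenhofer and Casarotti (2023). The lower bound uses Gevrey bump functions as in control theory for the heat equation (Laroche et al., 2000).

Section 2 collects algebraic background, and Section 3 defines the model and the estimator. Section 4 states and proves the theorems. Section 5 evaluates the thresholds numerically.

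## 2. Background on Separable Covariances and Minors

Write $d=rp$, $m=\min(r,p)$ and $\langle T,M\rangle=\operatorname{tr}(T^\top M)$, and put $e_M(T)=\exp\langle T,M\rangle$. A matrix normal variable satisfies $\operatorname{vec}Y\sim N(\operatorname{vec}M,V\otimes U)$.

Fix $0<a<b$. Let $\mathcal K$ be the set of finite sums $K=\sum_l V_l\otimes U_l$, with positive semidefinite factors, whose eigenvalues lie in $[a,b]$. It is convex and compact, and it has interior points in its linear span. For $K$ in that span put $x_K(T)=\frac12(\operatorname{vec}T)^\top K\operatorname{vec}T$. If $\operatorname{vec}Y\sim N(\operatorname{vec}M,K)$, then
$$\mathbb E\,e^{\langle T,Y\rangle}=e_M(T)\exp x_K(T).$$
The map $K\mapsto x_K$ is a linear bijection onto
$$Q=\operatorname{span}\{(u^\top Tv)^2: u\in\mathbb R^r,\ v\in\mathbb R^p\},\qquad w=\dim Q=\binom{r+1}{2}\binom{p+1}{2}.$$

<u>On Polynomials in a Matrix</u>

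The group $\Gamma=GL_r\times GL_p$ acts on the ring $\mathcal S$ of real polynomials in $T=(t_{il})$ by left and right multiplication of $T$. We use the following standard facts (De Concini et al., 1980).

- The ring is a direct sum $\mathcal S=\bigoplus_\nu\mathcal S_\nu$ over partitions $\nu$ with at most $m$ rows. The summands are irreducible and pairwise non-isomorphic. Each is the tensor product of the Schur modules of shape $\nu$ for $GL_r$ and $GL_p$.
- The module $\mathcal S_\nu$ is generated by $\prod_i\Delta_i^{\nu_i-\nu_{i+1}}$, where $\Delta_i$ is the $i$th leading principal minor.
- The ideal generated by $\mathcal S_\mu$ is the sum of the $\mathcal S_\nu$ with $\nu\supseteq\mu$.

Being non-isomorphic, the summands are orthogonal for the pairing $[F,f]=\{F(\partial)f\}(0)$. This pairing also makes sense for a power series $F$, and $[e_Mg,f]=\{g(\partial)f\}(M)$.

The linear forms are $\mathcal L=\mathcal S_{(1)}$, and $Q=\mathcal S_{(2)}$. The $s\times s$ minors span $\mathcal S_{(1^s)}$, and we count the constant 1 as the minor of order zero. Put
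$$N^{(s)}=\binom rs\binom ps,\qquad N_q=\sum_{s=0}^qN^{(s)},\qquad N=N_m=\binom{r+p}{r}.$$
Let $J$ be the ideal generated by $Q$. The same letter denotes its extension to formal power series.

**Lemma 1.**

(i) *The minors form a basis of $\mathcal S/J$.*

(ii) *We have $J/J^2\cong\mathcal S_{(3)}\oplus\bigoplus_{s=1}^m\mathcal S_{(2,1^{s-1})}$, of dimension*
$$E=\binom{r+2}{3}\binom{p+2}{3}+\sum_{s=1}^m s^2\binom{r+1}{s+1}\binom{p+1}{s+1}.$$

(iii) *There is $s_0\ge1$ such that, for $s\ge s_0$, every form of degree $2s$ is a form of degree $s$ in elements of $Q$.*

*Proof.* The partitions that do not contain $(2)$ are the single columns, which gives (i).

By Pieri's rule, products of two elements of $Q$ lie in $\mathcal S_{(4)}+\mathcal S_{(3,1)}+\mathcal S_{(2,2)}$. They span all three summands. Indeed, with $\rho=t_{11}t_{22}+t_{12}t_{21}\in Q$,
$$\Delta_1^4=(t_{11}^2)^2,\qquad \Delta_1^2\Delta_2=t_{11}^2\rho-2(t_{11}t_{12})(t_{11}t_{21}),\qquad \Delta_2^2=\rho^2-4(t_{11}t_{12})(t_{21}t_{22}).$$
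The partitions that contain $(2)$ but none of these three are those listed in (ii). The Schur module of shape $(2,1^{s-1})$ for $GL_r$ has dimension $s\binom{r+1}{s+1}$.

For (iii), suppose that complex matrices satisfy $(u^\top T_1v)(u^\top T_2v)=0$ for all $u,v$. Then $T_1=0$ or $T_2=0$. Apply this to the pairs $(T,T)$, $(T-T^*,T+T^*)$ and $(T,T^*-cT)$. It shows that $Q$ has no base point on $\mathbb P^{d-1}$ and separates points and tangent vectors, so $Q$ defines a closed embedding. In large degree, the homogeneous coordinate ring of the image contains all sections of the corresponding line bundle (Hartshorne, 1977, Proposition II.7.3 and Exercise II.5.14). This is (iii). ∎

The algebra generated by $Q$ is studied in detail by Huang et al. (2021). Vandermonde's identity gives
$$E=N\left\{(r-1)(p-1)-2+\frac{(r+p+1)(r+p+2)}{(r+1)(p+1)}\right\}+\binom{r+2}{3}\binom{p+2}{3}-1.\tag{1}$$
The fraction is at least 2. Hence, for $r,p\ge3$,
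$$E\ge N(r-1)(p-1)\ge Nw/d.\tag{2}$$

## 3. Mixtures with Trial-Specific Covariances

### 3.1 The Model

The observations $Y_1,\dots,Y_n$ are independent. Each belongs to cluster $j\in\{1,\dots,k\}$ with probability $\pi_j>0$. It then receives its own covariance $K$ from an unknown law $H_j$ on $\mathcal K$, and $\operatorname{vec}Y\sim N(\operatorname{vec}M_j,K)$. The model of Gao, Shen and Ombao (2018) is the case in which each $H_j$ is a point mass at one Kronecker product.

Let $\bar K_j=\int K\,dH_j$. The moment generating function $\Phi=\sum_j\pi_je_{M_j}\int\exp(x_K)\,dH_j$ satisfies
$$\Phi\equiv\Psi_1:=\sum_j\pi_je_{M_j}\pmod J,\qquad \Phi\equiv\Psi_2:=\sum_j\pi_je_{M_j}(1+x_{\bar K_j})\pmod{J^2}.\tag{3}$$
The first congruence says that $\mathbb E f(Y)=\sum_j\pi_jf(M_j)$ for every minor $f$. For example, let $\wedge^sM$ be the matrix of $s\times s$ minors of $M$. With two clusters,
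$$\mathbb E(\wedge^2Y)-\wedge^2(\mathbb EY)=\pi_1\pi_2\wedge^2(M_1-M_2).$$
The second congruence adds the expectations of cubics and of products of a minor with an entry.

### 3.2 The Moment Estimator

<u>On Estimating the Means</u>

Choose a level $s\in\{1,2\}$. The parameter is $\theta=(\pi,M)$ for $s=1$ and $\theta=(\pi,M,\bar K)$ for $s=2$. Choose also a compact parameter set $\Theta$ and a norm on $\mathcal S/J^s$.

**I. (Moments)** Compute the class $\widehat\Psi_s$ of $n^{-1}\sum_ie_{Y_i}$ modulo $J^s$.

**II. (Fitting)** Let $\hat\theta$ minimize $\|\widehat\Psi_s-\Psi_s(\theta)\|$ over $\Theta$.

Step I averages finitely many polynomials in the data. By (3), if the true value $\theta_0$ lies in $\Theta$, then
$$\mathbb E\|\Psi_s(\hat\theta)-\Psi_s(\theta_0)\|\le2\,\mathbb E\|\widehat\Psi_s-\Psi_s(\theta_0)\|\le Cn^{-1/2}.\tag{4}$$
The constant is uniform over $\theta_0\in\Theta$ and over the laws $H_j$.

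<u>On Measuring the Error</u>

The local minimax risk at $(\pi,M,H)$ is
$$R_n(\delta)=\inf_{\hat M}\ \sup_{(\pi^*,M^*,H^*)}\ \mathbb E\min_\sigma\max_j\|\hat M_{\sigma(j)}-M_j^*\|.$$
Here $\sigma$ runs over relabelings. The supremum is over parameters with $|\pi_j^*-\pi_j|$, $\|M_j^*-M_j\|$ and the total variation distance between $H_j^*$ and $H_j$ all at most $\delta$.

When the means are required to have rank at most $q$, the same restriction applies to $M_j^*$. "Almost every" then refers to Lebesgue measure on the factors in $M_j=A_jB_j^\top$, where $A_j$ and $B_j$ have $q$ columns. The choice $q=m$ gives unrestricted means and the usual null sets.

## 4. Theory

Put $D=1+d+w$, and define
$$k_-=E/D-D,\qquad k_+=E/w+w.$$
As $m\to\infty$, we have $w\sim D\sim(rp)^2/4$. Moreover $N\ge N^{(4)}$, which has order $(rp)^4$. Thus (1) gives $E\sim Nrp$ and
$$k_-\sim k_+\sim\frac4{rp}\binom{r+p}{r}.\tag{5}$$
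We first treat $k\le k_-$. The next lemma is the stationarity argument of Blomenhofer and Casarotti (2023), restated for modules that need not be irreducible.

**Lemma 2.** *Let $L$ be a finite-dimensional real vector space. Let $W(y)\subset L$ be the column space of a matrix that is polynomial in $y\in\mathbb R^c$, and let $\omega\ge1$ be its generic dimension. Suppose that a group acts linearly on $L$ and affinely on $\mathbb R^c$, with $\gamma W(y)=W(\gamma y)$. Suppose also that every invariant subspace meeting almost every $W(y)$ nontrivially has dimension at least $e$. Then, for almost every $(y_1,\dots,y_k)$:*

(i) *the sum $W(y_1)+\dots+W(y_k)$ is direct if $k\le e/\omega-\omega$;*

(ii) *the sum is $L$ if $e=\dim L$ and $k\ge e/\omega+\omega$.*

*Proof.* Let $\Sigma_l$ be the sum of $l$ terms and $\sigma_l$ its generic dimension. The generic dimension of $W(y)\cap\Sigma_l$ is $c_l=\sigma_l+\omega-\sigma_{l+1}$, and $0=c_0\le c_1\le\dots\le\omega$.

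Suppose that $c_l=c_{l+1}>0$. Then $W(y)\cap\Sigma_l=W(y)\cap\Sigma_{l+1}$ almost everywhere. By symmetry, this intersection is unchanged when one of $y_1,\dots,y_l$ is exchanged for a new generic point. After $l$ exchanges we see that, for almost every $y$, it is the same nonzero subspace for almost every $(y_1,\dots,y_l)$. It therefore lies in the invariant subspace
$$\{v:\ v\in\Sigma_l\text{ for almost every }(y_1,\dots,y_l)\}.$$
Hence $\sigma_l\ge e$.

If the generic sum of $k$ terms is not direct, then $c_{k-1}\ge1$. Two consecutive numbers among $c_{k-1},\dots,c_{k+\omega-1}$ must then coincide, so $\sigma_{k+\omega-2}\ge e$. Since $\sigma_l\le l\omega$, this proves (i).

For (ii), put $k_0=\lceil e/\omega\rceil$. Either the sum of $k_0$ terms is direct and $\sigma_{k_0}\ge e$, or $\sigma_{k_0+\omega-2}\ge e$. Since $k\ge k_0+\omega$, both cases give $\sigma_k=e$. ∎

**Theorem 1.** *Let $k\le k_-$, and fix any weights $\pi$ and any laws $H_1,\dots,H_k$ on $\mathcal K$. For almost every $(M_1,\dots,M_k)$ there is $\delta>0$ such that $R_n(\delta)=O(n^{-1/2})$.*

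*Proof.* Apply Lemma 2 to
$$L=\mathcal S/J^2,\qquad W(M)=e_M(\mathbb R+\mathcal L+Q),\qquad \omega=D.$$
The group is generated by $\Gamma$ and the multiplications by the series $e_M$. Differentiating in $M$ shows that an invariant subspace is an ideal, and it is also a sum of modules $\mathcal S_\nu$. If it meets $W(M)$, it contains a nonzero element of $\mathbb R+\mathcal L+Q$. It then contains one of these three modules, hence $Q$, and hence $J/J^2$.

We may therefore take $e=E$. It follows that, at some configuration $M^0$, the map
$$(c_j,\ell_j,x_j)_{j\le k}\longmapsto\sum_je_{M_j^0}(c_j+\ell_j+x_j)$$
from $(\mathbb R\times\mathcal L\times Q)^k$ to $\mathcal S/J^2$ is injective.

After an invertible linear change of variables, the differential of $\Psi_2$ with respect to $(\pi,M,\bar K)$ is
$$(c_j,\ell_j,x_j)_{j\le k}\longmapsto\sum_je_{M_j}\{c_j+\ell_j(1+x_{\bar K_j})+x_j\}.\tag{6}$$
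Take $M=tM^0$, substitute $T/t$ for $T$, and rescale $\ell_j$ and $x_j$. This turns (6) into the same map at $M^0$ with $x_{\bar K_j}$ replaced by $t^{-2}x_{\bar K_j}$. It is therefore injective for large $t$.

Some maximal minor of (6) is thus a nonzero polynomial in $M$, so (6) is injective for almost every $M$. At such a point, $\Psi_2$ has a Lipschitz inverse on a small closed ball. Take this ball as $\Theta$, choose $\delta$ small, and apply (4). ∎

The estimator in Theorem 1 uses a neighborhood of the truth. The next result removes that requirement. Let $\Theta$ now contain all weights in the closed simplex, all means of norm at most a fixed bound, and, at level 2, all $\bar K_j\in\mathcal K$.

**Theorem 2.** *The estimator of Section 3.2 estimates $(\pi,M)$, up to relabeling, with error $O_p(n^{-1/2})$ in each of the following cases.*

(i) *At level 2, if $k\le k_--1$, for almost every $(\pi,M,\bar K)\in\Theta$ and all laws $H_j$ with these averages.*

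(ii) *At level 1, if $k\le(N-1)/(d+1)-d-2$, for almost every $(\pi,M)\in\Theta$ and all laws $H_j$.*

(iii) *At level 1 with means restricted to rank at most $q$, where $2\le q<m$, for almost every $(\pi,M)\in\Theta$ and all laws $H_j$, provided that*
$$k\le\min\{N^{(q)}/D_q-D_q-1,\ \ N^{(q-1)}/q^2-q^2\},\qquad D_q=q(r+p-2q)+1.$$

*Proof.* We use Theorem 1.5 of Massarenti and Mella (2022) in the following form. Let $X$ be the cone over an irreducible complex projective variety whose Gauss map is generically finite. If the tangent spaces of $X$ at $k+1$ general points are independent, then a general sum of $k$ points of $X$ has only one such representation, up to order. The condition on the Gauss map holds for smooth varieties that are not linear spaces (Zak, 1993).

For (i), let $X$ be the closure of $\{e_M(c+x):c\in\mathbb C,\ x\in Q\otimes\mathbb C\}$ modulo $J^2$, with $M$ complex. By (6), $k+1$ general tangent spaces are independent. The tangent space at $e_M(1+x)$ consists of the elements $e_M\{c^*+\ell(1+x)+x^*\}$, and it determines $(M,x)$ as follows. Its elements with no term of degree below two are $e_Mx^*=x^*+\langle T,M\rangle x^*+\cdots$, and these reveal $M$. After multiplication by $e_{-M}$, an element with linear term $\ell$ has cubic term $\ell x$, which reveals $x$. These terms are unaffected by reduction modulo $J^2$, which starts in degree four. So the Gauss map is generically injective, and the cited theorem applies.

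For (ii), the closure of $\{ce_M\}$ modulo $J$ is the Plücker cone over the Grassmannian $\mathrm{Gr}(r,r+p)$, which is smooth. Its tangent spaces are $e_M(\mathbb R+\mathcal L)$. As in Theorem 1, Lemma 2 applies to them, now with $\omega=d+1$ and $e=N-1$.

For (iii), $\Psi_1$ determines $\sum_j\pi_j\wedge^sM_j$ for every $s$. The matrices $\wedge^qM_j$ lie in the cone over the smooth variety $\mathrm{Gr}(q,r)\times\mathrm{Gr}(q,p)$. This cone has dimension $D_q$ and lies in an irreducible $\Gamma$-module of dimension $N^{(q)}$. Lemma 2 and the cited theorem show that each $\pi_j\wedge^qM_j$ is determined. So are the column space $R_j$ and the row space $P_j$ of $M_j$.

The spaces $\wedge^{q-1}R_j\otimes\wedge^{q-1}P_j$ have dimension $q^2$ and lie in an irreducible module of dimension $N^{(q-1)}$. They are independent by Lemma 2, so each $\pi_j\wedge^{q-1}M_j$ is determined as well. Let $C_j$ be the $q\times q$ matrix of $M_j$ in bases of $R_j$ and $P_j$. We now know $\pi_j\det C_j$ and $\pi_j\operatorname{adj}C_j$, and therefore $C_j$ and $\pi_j$.

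In all three cases, almost every $\theta_0$ is, up to relabeling, the only point of $\Theta$ with its value of $\Psi_s$. The differential of $\Psi_s$ has locally constant rank almost everywhere. It must be injective there, since otherwise $\Psi_s$ would be constant along a curve. By compactness, the distance from $\theta\in\Theta$ to the nearest relabeling of $\theta_0$ is at most $C\|\Psi_s(\theta)-\Psi_s(\theta_0)\|$. Now use (4). ∎

**Remark 1.** Theorem 1 and parts (ii) and (iii) of Theorem 2 hold for all laws $H_j$. In particular they cover one Kronecker product per cluster, or one per trial.

We turn to the converse, which needs two lemmas. Let $\mathcal A_+$ be the set of polynomials without constant term in the elements of $Q$. The first lemma says that, with enough clusters, the minors are the only polynomials that are insensitive to the covariances.

**Lemma 3.** *Suppose that either (a) $q=m$ and $k\ge k_+$, or (b) $k\ge N_q$. Almost every configuration of $k$ means of rank $q$ has the following property. If a polynomial $f$ satisfies*
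$$\{g(\partial)f\}(M_j)=0\qquad\text{for all }g\in\mathcal A_+\text{ and all }j,\tag{7}$$
*then, on the matrices of rank at most $q$, it equals a linear combination of minors.*

*Proof.* (a) Apply Lemma 2(ii) to $L=J/J^2$ and $W(M)=e_MQ$, with the group used in Theorem 1. An invariant subspace that meets $W(M)$ contains $Q$, so it is all of $L$. Thus $J=\sum_je_{M_j}Q+J^2$ almost everywhere. Multiplying by products of elements of $Q$ and iterating, we obtain
$$J=\sum_je_{M_j}\mathcal A_++J^s\qquad\text{for every }s\ge1.$$
Take $2s>\deg f$. Then (7) gives $[J,f]=0$, so $f$ is a combination of minors.

(b) On the matrices of rank at most $q$, the minors span a space of dimension at most $N_q$. For almost every configuration, no nonzero member of this space vanishes at all the $M_j$.

We use induction on $\deg f$. For $x\in Q$, the polynomial $x(\partial)f$ satisfies (7) and vanishes at every $M_j$. By the induction hypothesis and the preceding paragraph, it vanishes on all matrices of rank at most $q$.

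The polynomials $f$ for which this holds for every $x\in Q$ form a $\Gamma$-module, and hence a sum of modules $\mathcal S_\nu$. Suppose that $\nu$ has at most $q$ rows and $\nu_1\ge2$. On diagonal matrices with $q$ nonzero entries, the generator of $\mathcal S_\nu$ equals $\prod_it_{ii}^{\nu_i}$. Its second derivative in $t_{11}$ does not vanish, so this $\nu$ does not occur. Every remaining $\nu$ is a single column or has more than $q$ rows. In the latter case $\mathcal S_\nu$ vanishes on the matrices of rank at most $q$. ∎

**Lemma 4.** *Let $k\ge d+2$ and $z_j=\langle T,M_j-M_k\rangle$. Relabel the entries of $T$ as $t_1,\dots,t_d$. For almost every configuration of means of rank $q$, there are even entire functions $\gamma_{ij}$ of exponential type, with real Taylor coefficients, such that*
$$t_i=\sum_{j=1}^{d+1}\gamma_{ij}(T)\sinh z_j\qquad(i=1,\dots,d).$$

*Proof.* Matrices of rank $q$ affinely span the matrix space. So, almost everywhere, $z=(z_1,\dots,z_d)$ is a coordinate system and $z_{d+1}=\vartheta\cdot z$ for some $\vartheta\in\mathbb R^d$. We claim that, almost everywhere, there is $c>0$ with
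$$\operatorname{dist}(\vartheta\cdot v,\mathbb Z)\ge c|v|^{-2d-2}\qquad(0\ne v\in\mathbb Z^d).\tag{8}$$

Fix all the means except $M_{d+1}=AB^\top$. Then $\vartheta\cdot v=\langle T_v,AB^\top-M_k\rangle$, where $T_v$ is the matrix with coordinates $z=v$. Some entry $(T_v)_{il}$ is bounded away from zero, uniformly in $v$. The quantity $\vartheta\cdot v$ is affine in $A_{i1}$, and its slope is $(T_v)_{il}B_{l1}$ plus terms that do not involve $B_{l1}$.

Work in a bounded box of pairs $(A,B)$, and let $0<\lambda\le1$. The slope has modulus below $\lambda^{1/2}$ on a set of measure $O(\lambda^{1/2})$. Elsewhere, integrating first in $A_{i1}$, we see that $\operatorname{dist}(\vartheta\cdot v,\mathbb Z)<\lambda$ on a set of measure $O(\lambda^{1/2})$. Taking $\lambda=|v|^{-2d-2}$ and applying the Borel–Cantelli lemma gives (8).

Put $\phi=\prod_{i\le d}(\sinh z_i)/z_i$ and $\xi=\sum_{i\le d}|\sinh z_i|$. If $\xi$ is below a small constant, then $z$ is within $C\xi$ of a point $\pi\sqrt{-1}\,v$ with $v\in\mathbb Z^d$. If $v=0$, then $|\phi|\ge1/2$. Otherwise (8) gives $|\sinh z_{d+1}|\ge c|v|^{-2d-2}-C\xi$. In all cases,
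$$|\phi|+\sum_{j=1}^{d+1}|\sinh z_j|\ge c(1+|z|)^{-2d-2}\qquad(z\in\mathbb C^d).$$

By Hörmander (1967, Theorem 1), entire functions $f_1,\dots,f_l$ of exponential type generate the ring of all such functions whenever $\sum_j|f_j(z)|\ge ce^{-C|z|}$. So 1 lies in the ideal generated by $\phi$ and the $\sinh z_j$. Since $z_i\phi$ is a multiple of $\sinh z_i$, each $z_i$ lies in the ideal generated by the $\sinh z_j$ alone. The same then holds for each $t_i$. Finally, take even parts of the multipliers and real parts of their Taylor coefficients. ∎

**Theorem 3.** *There is a law $H$ on $\mathcal K$, depending only on $r,p,a,b$, with the following property. Suppose that either*

(a) *$r,p\ge3$, the means are unrestricted, and $k\ge k_+$; or*

(b) *the means have rank at most $q$, where $1\le q\le m$, and $k>N_q$.*

*Let $H_1=\dots=H_k=H$. Then, for every $\pi$ and almost every configuration of means,*
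$$n^\eta R_n(\delta)\longrightarrow\infty\qquad\text{for all }\eta>0\text{ and }\delta>0.$$

*Proof.* Choose an interior point $K_0$ of $\mathcal K$. Choose a basis $K_1,\dots,K_w$ of the span of $\mathcal K$, small enough that
$$K(\tau)=K_0+\sum_i\tau_iK_i\in\mathcal K\qquad\text{for }\tau\in[-1,1]^w,$$
and write $x_i=x_{K_i}$. Let $H$ be the law of $K(\tau)$ when $\tau$ has density
$$h(\tau)=\prod_i\chi(\tau_i),\qquad\chi(t)\propto\exp\{-(1-t^2)^{-2}\}\quad(|t|<1).$$
In both cases $k\ge d+2$, because $w\ge4d$ in (a) and $N_q\ge d+1$ in (b). So Lemmas 3 and 4 apply, with $q=m$ in case (a).

*Step 1: moving the means without changing the minors.* The averages $\sum_j\pi_jf(M_j)$, over nonconstant minors $f$, give at most $N_q-1$ nonzero functions. Their domain has dimension $kq(r+p-q)$. This exceeds $N_q-1$, by (2) in case (a) and directly in case (b). At almost every configuration, the constant rank theorem therefore gives a smooth curve $M(\varepsilon)$ of rank-$q$ configurations, with $M(0)=M$ and nonzero velocity, along which all these averages are constant. For small $\varepsilon>0$ put
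$$F=\sum_j\pi_j(e_{M_j(\varepsilon)}-e_{M_j}).$$
Call a family of entire functions *small* if it is bounded on $\mathbb C^d$ by $C\varepsilon e^{C|T|}$, with $C$ independent of $\varepsilon$. The family $F$ is small.

*Step 2: a representation of $F$.* We show that
$$F=\sum_je_{M_j}g_j,\qquad g_j=\sum_{\alpha\ne0}\beta_{j\alpha}x_1^{\alpha_1}\cdots x_w^{\alpha_w},\qquad\sum_{|\alpha|=s}|\beta_{j\alpha}|\le\frac{\varepsilon C^s}{(2s)!},\tag{9}$$
with real coefficients $\beta_{j\alpha}$.

If a polynomial $f$ satisfies (7), then Lemma 3 and Step 1 give
$$[F,f]=\sum_j\pi_j\{f(M_j(\varepsilon))-f(M_j)\}=0.$$
By duality in the space of polynomials of degree at most $2s_0$, there are $g_j^0\in\mathcal A_+$ of degree at most $2s_0$ such that
$$F_*=F-\sum_je_{M_j}g_j^0$$
has no Taylor terms of degree at most $2s_0$. We choose the $g_j^0$ by a fixed linear map applied to the Taylor polynomial of $F$. Their coefficients are then $O(\varepsilon)$, and $F_*$ is small.

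Split $e_{-M_k}F_*$ into its even part $F_{\rm ev}$ and its odd part $F_{\rm od}$. Then
$$F_{\rm od}=\sum_it_iF_i,\qquad F_i(T)=\int_0^1(\partial_iF_{\rm od})(\lambda T)\,d\lambda.$$
With the functions of Lemma 4, define
$$g_j^1=\sum_i\gamma_{ij}F_i\quad(j\le d+1),\qquad g_k^1=F_{\rm ev}-\sum_{j\le d+1}g_j^1\cosh z_j,$$
and put $g_j^1=0$ for all other $j$. Since $\sinh z_j=e_{M_j-M_k}-\cosh z_j$, we have $F_*=\sum_je_{M_j}g_j^1$.

Each $g_j^1$ is even and small, and has no terms of degree below $2s_0$. By Cauchy's estimates, the absolute values of its coefficients in degree $2s$ sum to at most $\varepsilon C^s/(2s)!$. Every monomial of degree $2s\ge2s_0$ is a product of at most $s$ monomials of even degree in $[2s_0,4s_0)$. There are finitely many such factors, and by Lemma 1(iii) each is a fixed form in $x_1,\dots,x_w$. Substituting these forms enlarges the bound by at most another factor $C^s$. Hence $g_j=g_j^0+g_j^1$ satisfies (9).

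*Step 3: absorbing the move into the covariance laws.* Fix $\eta\in(0,1)$. Constants may now depend on $\eta$. For $|t|<1$ put $y=(1-t^2)^{-2}$. On the complex disc with center $t$ and radius $cy^{-1/2}$, where $c$ is small, we have $\operatorname{Re}(1-\zeta^2)^{-2}\ge(1-\eta/2)y$. Cauchy's estimate and the inequality $y^s\le s!\,\eta^{-s}e^{\eta y}$ give
$$|\chi^{(s)}(t)|\le C^{s+1}s!\,y^{s/2}e^{-(1-\eta/2)y}\le C_1^{s+1}(s!)^{3/2}\chi(t)^{1-\eta}.$$
Since $(2s)!\ge(s!)^2$, it follows from (9) that the series $u_j=\sum_\alpha\beta_{j\alpha}(-\partial)^\alpha h$ converges uniformly, and
$$|u_j|\le C\varepsilon h^{1-\eta},\qquad\int u_j\,d\tau=0.\tag{10}$$

Let $\psi=\int\exp(x_{K(\tau)})\,h\,d\tau$. Integration by parts gives $\int\exp(x_{K(\tau)})\,u_j\,d\tau=g_j\psi$. Multiplying (9) by $\psi$ therefore yields
$$\sum_j\pi_je_{M_j(\varepsilon)}\psi=\sum_j\pi_je_{M_j}\int\exp(x_{K(\tau)})\,(h+u_j/\pi_j)\,d\tau.$$
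The left side is the moment generating function of the law $P_\varepsilon$ with parameters $(\pi,M(\varepsilon),H)$. So $P_\varepsilon$ is exactly the mixture with the *original* means and the signed covariance densities $h+u_j/\pi_j$.

By (10), these densities can be negative only where $h^\eta\le C\varepsilon$, and there $|u_j|\le C\varepsilon^{1/\eta}$. Let $H_j^\varepsilon$ be the law of $K(\tau)$ under the normalized positive part of $h+u_j/\pi_j$. It is within $O(\varepsilon)$ of $H$ in total variation. The law $P_\varepsilon^*$ with parameters $(\pi,M,H^\varepsilon)$ satisfies
$$\|P_\varepsilon-P_\varepsilon^*\|_{\rm TV}\le C\varepsilon^{1/\eta}.$$

*Step 4: testing two hypotheses.* Take $\varepsilon=cn^{-\eta}$ with $c$ small. The $n$-fold products of $P_\varepsilon$ and $P_\varepsilon^*$ are then within $1/2$ in total variation. For large $n$, both parameters lie in the neighborhood that defines $R_n(\delta)$. The $M_j$ are distinct and the curve has nonzero velocity, so the two sets of means differ by at least a constant times $\varepsilon$ under every relabeling. Le Cam's two-point inequality gives $R_n(\delta)\ge c'n^{-\eta}$ for large $n$. Since $\eta\in(0,1)$ is arbitrary, the theorem follows. ∎

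**Remark 2.** Theorem 1 holds for every choice of covariance laws, and Theorem 3(a) contradicts its conclusion at one fixed choice. By (5), they locate the threshold to first order. Minors alone reach one quarter of it asymptotically, by Theorem 2(ii), and no more, by the dimension count in Step 1.

**Remark 3.** When $p=1$, the set $\mathcal K$ contains every covariance matrix with eigenvalues in $[a,b]$, and $N_1=d+1$. Thus, if the data are vectorized and the Kronecker structure is discarded, Theorem 3(b) excludes polynomial rates from $rp+2$ clusters on.

**Remark 4.** Fix $q\ge2$ and let $m\to\infty$. For means of rank $q$, Theorem 2(iii) gives the parametric rate up to $\{1-o(1)\}(rp)^{q-1}/(q!)^2$ clusters. Theorem 3(b) excludes polynomial rates from $\{1+o(1)\}(rp)^q/(q!)^2$ clusters on. These two bounds differ by a factor $rp$, which we have not removed.

## 5. Numerical Values of the Thresholds

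Table 1 evaluates the bounds for two matrix sizes. The larger is one of the image sizes simulated by Gao, Shen and Ombao (2018). At that size the two bounds for unrestricted means differ by about one percent. Means of rank one, in contrast, lose the polynomial rate by 402 clusters, the same bound as for vectorized data.

**Table 1.** Numbers of clusters covered by the theorems. A dash means that no claim is made.

| Setting | $12\times12$: rate $n^{-1/2}$ up to | $12\times12$: no polynomial rate from | $20\times20$: rate $n^{-1/2}$ up to | $20\times20$: no polynomial rate from |
|---|---|---|---|---|
| Unrestricted means | 47,122 | 60,708 | $1.124\times10^9$ | $1.135\times10^9$ |
| Rank 3 | 475 | 52,902 | 4,002 | 1,336,102 |
| Rank 2 | 32 | 4,502 | 96 | 36,502 |
| Rank 1 | – | 146 | – | 402 |
| Vectorized, unrestricted covariances | – | 146 | – | 402 |

## 6. Concluding remarks

We have studied matrix data clustering when every trial has its own covariance. There are three conclusions: (1) the means can be estimated at the parametric rate without estimating the distribution of the covariances; (2) this remains possible up to asymptotically $\frac4{rp}\binom{r+p}{r}$ clusters, beyond which no estimator can guarantee a polynomial rate; (3) this exponentially large number is due to the matrix structure and to high rank, and it becomes polynomial if either is given up.

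Some questions remain open. The lower bound uses sums of Kronecker products, and we do not know whether it persists when each trial has a single Kronecker product. The exact order of the threshold at fixed rank is also undetermined. Finally, the results concern fixed dimensions and growing $n$. We have not tracked the constants in the rates, and we make no claim that the fitting step can be carried out efficiently.
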